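\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Eb}{\bar{\mathbb E}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\ind}[1]{1_{\{#1\}}}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\xrightarrow{d}}

\title{Statistical Inference for Misspecified Contextual Bandits\\ with Carryover Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bandit algorithms are often run where an action changes later contexts and outcomes. Guo and Xu proved that an inverse-probability-weighted Z-estimator (IPW-Z) is asymptotically normal without an outcome model, provided that the policy stabilizes and the environment is i.i.d. We remove the i.i.d.\ assumption. The environment may depend on the whole history, through hidden states and with polynomially decaying memory, as long as it approaches a steady state under a reference policy.

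We show that weighting the preceding $k$ actions gives asymptotic normality at the original action-specific rates $b_a$ whenever $k\zeta\to0$ and $b_a\psi(k)\to0$. Here $\zeta$ bounds the $\chi^2$-divergence between the reference and behavior policies, and $\psi(k)$ is the carryover left after $k$ rounds. The condition is sharp for every summable $\psi$: in a two-armed model, if no such $k$ exists, no estimator has this limit law locally uniformly. The case $k=0$ recovers the theorem of Guo and Xu under weaker hypotheses. We also obtain the minimax rate and valid intervals for unstable policies, and root-$T$ inference for smooth policies whose limit is unknown.
\end{abstract}

\section{Introduction}

Adaptive experiments let a learning algorithm decide which treatment to try next. The algorithm is usually a contextual bandit, which treats each round as a fresh draw from a fixed population. In many applications this picture is wrong. A reminder sent today makes tomorrow's reminder less effective, and a recommendation changes what a user wants to see later. Such \emph{carryover effects} often act through states that nobody records.

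Guo and Xu \cite{GX} developed inference for bandit data when the reward model is misspecified. Their main theorem states that the IPW-Z estimator is asymptotically normal if the rescaled inverse propensities converge. It still requires the bandit model itself to be correct, in that contexts and potential outcomes must be i.i.d. In their mobile health study, for instance, the covariate of interest summarizes past treatments, yet it is resampled independently in each round.

We study \textbf{inference from a single adaptive trajectory when neither the outcome model nor the bandit model is correct}. The difficulty is that learning now moves the population being studied. Unless the policy converges faster than the estimator, this movement has a first-order effect. It can be removed by weighting past actions, but in general such weights cost a polynomial factor in precision \cite{HW}. We determine how fast the policy must converge for the correction to cost nothing. If carryover decays geometrically, the answer for root-$T$ inference is a $\chi^2$-divergence of $o(1/\log T)$.

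\subsection{Our Contributions}
\begin{itemize}
\item \textbf{Normality without an i.i.d.\ environment.} Theorem~\ref{thm:main} and Proposition~\ref{prop:var} extend the limit theorems and variance estimator of \cite{GX} to history-dependent environments. No transition model or value function is estimated. In the i.i.d.\ case they also remove the exploration floor, the fourth moment and the second derivative.
\item \textbf{A sharp stability requirement.} Theorem~\ref{thm:lower}(b) shows that our condition on the policy is necessary, for any estimator and any summable decay profile.
\item \textbf{Unstable policies.} Theorem~\ref{thm:any} gives an error rate and conservative intervals with no stability assumption. The rate is minimax by Theorem~\ref{thm:lower}(a).
\item \textbf{Unknown limit policies.} Theorem~\ref{thm:learned} gives root-$T$ inference on the steady states of both the learned and the limiting policy. The algorithm need only converge at a polylogarithmic rate.
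\end{itemize}

\subsection{Related work}

Model-free inference from bandit data began with policy values \cite{Hadad,Bibaut,Zhan} and linear projections \cite{CLS}. Alongside \cite{GX}, Leiner, Dunn and Ramdas \cite{LDR} treat misspecified M-estimation under unstable policies. Leiner et al.\ \cite{LBKRK} cover functionals of nonparametric M-estimands, and Shen et al.\ \cite{Shen} prove efficiency under directional stability. In all of these papers, past actions have no effect on the environment.

Several approaches do allow non-i.i.d.\ data. Design-based and anytime-valid methods \cite{BS,LZ,WS} target averages over the realized units or history, rather than a fixed steady state. Methods for Markov decision processes \cite{LKM,KU} require an observed state and estimated nuisance functions. Zhang, Janson and Murphy \cite{ZJM} allow carryover under a learning policy, with a fixed horizon and many users. Theorem~\ref{thm:learned}(b) adapts their idea of stacking the equations for the target and for the policy parameter.

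The closest work on carryover is by Hu and Wager \cite{HW}. \emph{The weights we use are their partial-history importance weights}, a truncation of the classical product weights \cite{PSS}. For a fixed behavior policy in a geometrically mixing hidden-state model, they construct normal intervals for the mean reward and show that the minimax rate is polynomially slower than $T^{-1/2}$. Theorems~\ref{thm:any}(a) and~\ref{thm:lower}(a) extend their rate calculation. To our knowledge, the limit theory under adaptive policies, the exact condition for attaining the limit law, and the single-trajectory results for unknown limit policies are new.

\paragraph{Section layout.} Section~\ref{sec:setup} sets up the model and estimator. Section~\ref{sec:main} states the guarantees and their converse. Section~\ref{sec:policies} treats specific policy classes. Proofs are in the appendices.

\section{Problem Setup}\label{sec:setup}

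Let $\cA=\{1,\dots,K\}$ and $\cH_t=(X_s,A_s,Y_s)_{s\le t}$. Round $t\le T$ has three stages.
\begin{itemize}
\item \textbf{Context.} The environment draws $(X_t,Y_t(1),\dots,Y_t(K))$ from a kernel $\mathcal P_t(\cdot\mid\cH_{t-1})$ and shows $X_t$.
\item \textbf{Action.} The agent draws $A_t$ with logged probabilities $\pi_t(a)=\pi_t(a\mid X_t,\cH_{t-1})$, conditionally independently of the potential outcomes.
\item \textbf{Outcome.} The agent sees $Y_t=Y_t(A_t)$.
\end{itemize}
The model of \cite{GX} is the case of a constant kernel. We let the policy depend on $T$. Write $\E_s=\E[\,\cdot\mid\cH_s]$, and $\nu F$ for the integral of $F$ under $\nu$. Constants $C$ and $M$ do not depend on $t$ or $T$.

\subsection{Inference Targets}

With carryover, the population depends on how it is treated. We therefore fix a \emph{reference policy} $\bar\pi(a\mid x)$. The main example is the limit of the behavior policy. Let $\Eb_s$ denote expectation in the experiment that starts from $\cH_s$ and follows $\bar\pi$ from round $s+1$ on. Let $\nu_a$ be the long-run law of $(X_t,Y_t(a))$ in that experiment; Assumption~\ref{a:forget} below makes this precise.

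Fix a set $\cB\subseteq\cA$ of arms of interest, and known scores $g_a$ with values in $\mathbb R^d$. The target $\theta_a^*\in\mathbb R^d$ solves
\[
G_a(\theta):=\nu_a\,g_a(\cdot\,;\theta)=0 .
\]
In an i.i.d.\ environment this is the target of \cite{GX}, whatever $\bar\pi$ is. The score $x(y-x^\top\theta)$ gives a linear projection. The scores $\bar\pi(a\mid x)y-\theta$ give the long-run value of $\bar\pi$ as $\sum_a\theta_a^*$.

We assume $\pi_t(a)>0$ whenever $a\in\cB$ or $\bar\pi(a\mid X_t)>0$, and put
\[
W_{a,t}=\frac{\ind{A_t=a}}{\pi_t(a)},\qquad g_{a,t}=g_a(X_t,Y_t(a);\theta_a^*).
\]

\begin{assumption}[Regular score]\label{a:score}
For each $a\in\cB$:
(i) $g_a(x,y;\cdot)$ is continuously differentiable on a closed ball $\Theta$. The interior point $\theta_a^*$ is the only zero of $G_a$ in $\Theta$, and $J_a=\nabla G_a(\theta_a^*)$ is nonsingular.
(ii) There is $\phi_a\ge1$ with $\sup_\Theta(\|g_a\|+\|\nabla g_a\|)\le\phi_a$. The variables $\phi_{a,t}=\phi_a(X_t,Y_t(a))$ satisfy $\E[\phi_{a,t}^2\mid\cH_{t-1},X_t]\le M$. Also $\E_{t-1}[\phi_{a,t}^2\ind{\phi_{a,t}>L}]\to0$ as $L\to\infty$. Both hold uniformly over $t$ and histories.
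\end{assumption}

\begin{assumption}[Forgetting]\label{a:forget}
There is a nonincreasing summable sequence $\psi(0),\psi(1),\dots$ such that the following hold for $a,a'\in\cB$, uniformly over $s\ge0$ and histories $\cH_s$.
\begin{itemize}
\item[(i)] Under $\Eb_s$, the law of $(X_{s+l+1},Y_{s+l+1}(a))$ is within total variation distance $\psi(l)$ of $\nu_a$, and $\|\Eb_s\,g_{a,s+l+1}\|\le\psi(l)$.
\item[(ii)] Put $h_{a,t}=\sum_{l\ge0}\Eb_t\,g_{a,t+l+1}$ and $\gamma_{aa',t}=\E_{t-1}[W_{a,t}g_{a,t}h_{a',t}^\top]$. Then $\Eb_s\gamma_{aa',s+l+1}$ converges to a fixed matrix $\Gamma_{aa'}$ as $l\to\infty$.
\end{itemize}
\end{assumption}

The matrix $\gamma_{aa',t}$ is the expected product of the current score and all later ones when $a$ is forced in round $t$. It does not involve the behavior policy. Part (i) and Assumption~\ref{a:score} give $\nu_a\phi_a^2\le M$. An i.i.d.\ environment has $\psi\equiv0$ and $\Gamma_{aa'}=0$.

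\begin{example}[Hidden states]
Suppose a latent state generates $(X_t,Y_t(\cdot))$ and then makes a time-homogeneous Markov transition that may depend on $(X_t,A_t,Y_t)$. Let the state chain be uniformly ergodic under $\bar\pi$, and let $\phi_{a,t}^2$ have bounded mean given the state. Both $\E_{t-1}g_{a,t}$ and $\gamma_{aa',t}$ are conditional means of bounded functions of the state. Hence Assumption~\ref{a:forget} holds with geometric $\psi$.
\end{example}

\begin{example}[Accumulated dose]
Let contexts be i.i.d., and let $Y_t(a)$ equal $y_a(X_t,\sum_{j\ge1}d_j\ind{A_{t-j}=1})$ plus standard normal noise. Suppose $y_a$ is uniformly Lipschitz in the dose, $\sum_jj|d_j|<\infty$, and Assumption~\ref{a:score}(ii) holds. After $l$ rounds of $\bar\pi$, the dose can be coupled to within $\sum_{j>l}|d_j|$ of its stationary version. A Hellinger bound then gives (i) with $\psi(l)=C\sum_{j>l}|d_j|$, which may decay polynomially. Part (ii) holds because $\gamma_{aa',t}$ is a uniformly continuous function of the past action sequence.
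\end{example}

\subsection{Challenge}

One round of carryover is enough to invalidate IPW-Z intervals. Take two arms, $g_1=y-\theta$, and $Y_t(1)=\pm1$ with conditional mean $-\frac12\ind{A_{t-1}=2}$. Play arm 2 with probability $t^{-\alpha}/2$, where $0<\alpha<1/2$. This policy is stable, its limit always plays arm 1, and $\theta_1^*=0$. The IPW-Z estimator is consistent, but it equals $-(1+o_p(1))T^{-\alpha}/\{4(1-\alpha)\}$. Its interval has width of order $T^{-1/2}$, so coverage tends to zero.

Choose a window $k$ and a burn-in $T_0$ with $0\le k\le T_0=o(T)$. Put $n=T-T_0$. Sums $\sum_t$ run over $T_0<t\le T$. Define
\[
w_t=\frac{\bar\pi(A_t\mid X_t)}{\pi_t(A_t)},\qquad
\Lambda_{t,l}=\prod_{j=1}^{l}w_{t-j},\qquad
\hat\nu_aF=\frac1n\sum_t\Lambda_{t,k}W_{a,t}F(X_t,Y_t).
\]
As in \cite{GX}, deterministic sampling scales $r_{a,t}\in(0,1]$ set the rates, through $S_a^2=\sum_tr_{a,t}^{-1}$ and $b_a=n/S_a$. Let $\hat G_a(\theta)=\hat\nu_ag_a(\cdot\,;\theta)$. The estimator $\hat\theta_a$ is any point that minimizes $\|\hat G_a\|$ over $\Theta$ up to $o_p(1/b_a)$. For $k=T_0=0$ it is the IPW-Z estimator.

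\section{Statistical Inference Guarantees}\label{sec:main}

\paragraph{The role of the window.} For any function $U$ of $\cH_t$, and any $F$, subject to integrability,
\begin{equation}\label{eq:com}
\E_{t-1}[w_tU]=\Eb_{t-1}U,\qquad
\E_{t-1}[W_{a,t}F(X_t,Y_t)]=\Eb_{t-1}F(X_t,Y_t(a)).
\end{equation}
So the window imitates $k$ rounds of $\bar\pi$, even if the algorithm learns inside it. The remaining bias is at most $\psi(k)$. The cost in variance is governed by the next condition.

\begin{assumption}[Overlap]\label{a:overlap}
For $a\in\cB$ and $T_0<t\le T$, $\E[r_{a,t}/\pi_t(a)]\le M$. If $k\ge1$, there is also a deterministic $\zeta=\zeta_T$ such that, for $T_0-k<t\le T$,
\[
\E_{t-1}(w_t-1)^2\le\zeta,\qquad \E_{t-1}[r_{a,t}/\pi_t(a)]\le M .
\]
\end{assumption}

Set $\zeta=0$ if $k=0$, and write $\kappa=(1+\zeta)^{k/2}$.

\paragraph{Stability of inverse propensities.} We use a time-averaged form of the scaled inverse-propensity convergence of \cite{GX}. Let $\cB_1$ be the set of arms in $\cB$ with $r_{a,t}\equiv1$.

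\begin{assumption}[Stability]\label{a:stable}
For $a\in\cB$ there is $\rho(a,\cdot)\ge0$ such that the variables $\rho(a,X_t)$ are uniformly integrable and
\[
\frac1{S_a^2}\sum_t\frac1{r_{a,t}}\,\E\Big|\frac{r_{a,t}}{\pi_t(a)}-\rho(a,X_t)\Big|\to0,\qquad
\frac1{S_a^4}\sum_tr_{a,t}^{-3}\to0 .
\]
If $k\ge1$, then also $n/S_a^2\to0$ for $a\in\cB\setminus\cB_1$.
\end{assumption}

By Jensen's inequality $S_a^{-4}\sum_tr_{a,t}^{-3}\ge b_a^{-2}$, so $b_a\to\infty$.

\paragraph{Main results.}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:score}--\ref{a:stable} hold, and suppose that
\begin{equation}\label{eq:window}
k\zeta\to0\qquad\text{and}\qquad b_a\psi(k)\to0\quad(a\in\cB).
\end{equation}
Then each $\hat G_a$ has exactly one zero in $\Theta$ with probability tending to one, and
\[
\big(b_a(\hat\theta_a-\theta_a^*)\big)_{a\in\cB}\dto\cN(0,\Sigma),\qquad \Sigma=J^{-1}\Omega J^{-\top}.
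\]
Here $J=\mathrm{diag}(J_a)$, and $\Omega$ has blocks
\begin{equation}\label{eq:Omega}
\Omega_{aa'}=\ind{a=a'}I_a+\ind{a,a'\in\cB_1}(\Gamma_{aa'}+\Gamma_{a'a}^\top),\qquad
I_a=\nu_a\big[\rho(a,\cdot)\,g_ag_a^\top(\cdot\,;\theta_a^*)\big].
\end{equation}
\end{theorem}

For a rarely sampled arm, the variance is thus the formula of \cite{GX} evaluated at the steady state. Frequently sampled arms acquire serial covariances and can be correlated with each other.

\begin{proposition}\label{prop:var}
Let $m=\min\{k,\lfloor n^{1/4}\rfloor\}$ and $\hat z_{a,t}=W_{a,t}g_a(X_t,Y_t;\hat\theta_a)$. Form $\hat\Sigma$ by substituting
\[
\hat J_a=\nabla\hat G_a(\hat\theta_a),\quad
\hat I_a=\frac1{S_a^2}\sum_t\hat z_{a,t}\hat z_{a,t}^\top,\quad
\hat\Gamma_{aa'}=\frac1n\sum_{t=T_0+1}^{T-m}\sum_{j=1}^m\Lambda_{t+j,j-1}\,\hat z_{a,t}\hat z_{a',t+j}^\top .
\]
Under the conditions of Theorem~\ref{thm:main}, $\hat\Sigma\pto\Sigma$.
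\end{proposition}

\begin{remark}[The i.i.d.\ case]
Taking $\psi\equiv0$ and $k=T_0=0$ recovers Theorems 3.2 and 3.3 and Proposition 3.4 of \cite{GX}, outside the degenerate case $\rho(a,\cdot)\equiv0$. Their score conditions imply Assumption~\ref{a:score}. Their stability condition bounds $\E[r_{a,t}/\pi_t(a)]$, so $r_{a,t}\le1$ after rescaling. It also gives our first limit, by Toeplitz's lemma. Finally, their floor satisfies $r_{a,t}/\pi_{\min,t}\ge\E[r_{a,t}/\pi_t(a)]\to\E\rho(a,X_1)>0$, so their Condition (ii) gives our second limit.

Dropping the floor matters. For the best arm of an $\epsilon$-greedy policy with floor $t^{-\alpha}$, their Condition (ii) requires $\alpha<1/3$. Assumption~\ref{a:stable} allows every $\alpha<1$.
\end{remark}

\begin{remark}[Choosing the window]
If $\psi$ has finite support, \eqref{eq:window} needs only $\zeta\to0$. If $\psi(l)\asymp\lambda^l$ with $0<\lambda<1$, a valid window exists exactly when $\zeta\log b_a\to0$. If $\psi(l)\asymp l^{-s}$ with $s>1$, it exists exactly when $\zeta b_a^{1/s}\to0$. When $\zeta=o(\log^{-2}T)$, the choice $k=\lceil\log^2T\rceil$ works for every geometric rate, so that rate need not be known.
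\end{remark}

The next result needs neither stability nor $\zeta\to0$. The reference policy may therefore be unrelated to the algorithm.

\begin{theorem}\label{thm:any}
Let Assumptions~\ref{a:score}, \ref{a:forget}(i) and \ref{a:overlap} hold for $\cB=\{a\}$. Suppose that $\epsilon_a:=\max\{\psi(k),\kappa/b_a\}\to0$ and $k\kappa^2/n\to0$.
\begin{itemize}
\item[(a)] We have $\hat\theta_a-\theta_a^*=O_p(\epsilon_a)$.
\item[(b)] Suppose also that $w_t\le1+\zeta$, $\pi_t(a)\ge r_{a,t}$, $\E_{t-1}\phi_{a,t}^4\le M$ and $\psi(k)=o(\kappa/b_a)$. Let $\ell\to\infty$ satisfy $\ell^3\kappa^2S_a^{-4}\sum_tr_{a,t}^{-3}\to0$. Split $(T_0,T]$ into consecutive batches $B_i$ of length $\ell$, the last possibly shorter. For fixed $c\in\mathbb R^d$ put
\[
v=\kappa S_a,\qquad \hat Q=\sum_i\Big(c^\top\hat J_a^{-1}\sum_{t\in B_i}\Lambda_{t,k}\hat z_{a,t}\Big)^2 .
\]
The interval $c^\top\hat\theta_a\pm n^{-1}(v+\hat Q/v)\sqrt{\frac12\log(2/\alpha_0)}$ has length $O_p(\epsilon_a)$. It covers $c^\top\theta_a^*$ with probability at least $1-\alpha_0-o(1)$.
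\end{itemize}
\end{theorem}

The condition $k\kappa^2/n\to0$ is automatic at the smallest $k$ that minimizes $\epsilon_a$. If that $k$ is positive, then $\kappa/b_a\le\psi(k-1)\le C/k$, so $k\kappa^2/n\le C\epsilon_a$. The interval in (b) is conservative. We do not claim the exact coverage that \cite{LDR,LBKRK} obtain for unstable policies in i.i.d.\ environments.

\subsection{Slow Policy Convergence and Impossibility}

Consider two arms and no contexts. Let $Y_t(2)=0$, and let $Y_t(1)=\pm1$ have conditional mean $\mu_t\in[-\frac12,\frac12]$. Take $\cB=\{1\}$ and $g_1=y-\theta$. The reference policy plays arm 1 with probability $p\in(0,1]$. The agent does so with probability $p_T\in(0,1)$, independently across rounds. Thus $\zeta=(p-p_T)^2/\{p_T(1-p_T)\}$. Fix any nonincreasing summable $\psi$, and let $\mathcal E$ be the class of such environments that satisfy Assumption~\ref{a:forget}.

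\begin{theorem}\label{thm:lower}
\begin{itemize}
\item[(a)] Let $p=1$, $b=\sqrt{Tp_T}$ and $\epsilon^*=\min_{j\ge0}\max\{\psi(j),(1+\zeta)^{j/2}/b\}$. For every estimator $\tilde\theta$, some environment in $\mathcal E$ has $\mathbb P(|\tilde\theta-\theta^*|\ge\frac14\min\{1,\epsilon^*\})\ge\frac14$.
\item[(b)] Let $p_T\to p$ with $p_T\ne p$. Let $\mathcal E_T\subseteq\mathcal E$ consist of the environments with $|\mu_t|\le T^{-1/4}$ throughout. The following are equivalent.
\begin{itemize}
\item[(1)] Some estimator satisfies $\sqrt T(\tilde\theta-\theta^*)\dto\cN(0,1/p)$ along every sequence of environments from $\mathcal E_T$.
\item[(2)] There are integers $k=k_T\ge0$ with $k\zeta\to0$ and $\sqrt T\psi(k)\to0$.
\end{itemize}
\end{itemize}
\end{theorem}

The law $\cN(0,1/p)$ is the IPW-Z limit in the i.i.d.\ environment $\mu_t\equiv0$. So \eqref{eq:window} cannot be weakened, even for carryover that is vanishingly small. This holds for both deterministic and randomized limit policies.

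\section{Sufficient Conditions on the Behavior Policy}\label{sec:policies}

\subsection{Multi-armed bandits}

Consider the $\epsilon$-greedy, UCB and clipped Gaussian Thompson sampling rules of \cite[Section 4.1]{GX}. Use the floor $\pi_{\min,t}=t^{-\alpha}/K$ with $0<\alpha<1$. For UCB, take the bonus $(C_t/N_{a,t-1})^{1/2}$, where $C_t=o(t^{1-\alpha})$ and $N_{a,t}$ counts pulls of arm $a$.

\begin{proposition}\label{prop:mab}
Suppose that, for some $a^*$, $\mu$ and $\Delta>0$, all histories satisfy $\E_{t-1}Y_t(a^*)\ge\mu+\Delta$ and $\E_{t-1}Y_t(a)\le\mu$ for $a\ne a^*$. Suppose $\E_{t-1}Y_t(a)^2\le M$ for all $a$. Let Assumptions~\ref{a:score} and~\ref{a:forget} hold for the reference policy that always plays $a^*$. Put $r_{a^*,t}=1$, $r_{a,t}=\pi_{\min,t}$ for $a\ne a^*$, and $\rho\equiv1$. If $1\le k=o(T_0^\alpha)$ and $b_a\psi(k)\to0$ for $a\in\cB$, the conclusions of Theorem~\ref{thm:main} and Proposition~\ref{prop:var} hold. The estimator may use the most frequently pulled arm in place of $a^*$.
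\end{proposition}

Under geometric forgetting, this covers every $\alpha\in(0,1)$.

\subsection{Smooth Allocation Policies}

For a contextual policy, the limit is usually unknown at any finite time.

\begin{assumption}\label{a:smooth}
The policy is $\pi_t(a)=\pi(a\mid X_t,\hat\beta_{t-1})$, where $\hat\beta_t$ is a function of $\cH_t$ with values in a convex set $\mathcal K\subseteq\mathbb R^{d_\beta}$. Each $\pi(a\mid x,\cdot)$ is $L_\pi$-Lipschitz and at least $\pi_{\min}>0$. For each $\beta\in\mathcal K$, the reference policy $\pi(\cdot\mid\cdot,\beta)$ has steady-state laws $\nu_a^\beta$, $a\in\cA$. They satisfy the total variation bound of Assumption~\ref{a:forget}(i) with $\psi(l)=M\lambda^l$, $\lambda<1$.
\end{assumption}

The clipped smooth allocation rules of \cite{GX} have this Lipschitz form when contexts and $\mathcal K$ are bounded. Take $\cB=\cA$, $r_{a,t}\equiv1$, and
\[
k=\lceil\log^2T\rceil,\qquad T_0=\lceil\sqrt T\rceil,\qquad\delta=\log^{-5}T .
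\]
Let $\theta^*(\beta)$ and $\hat\theta(\beta)$ be the stacked targets and estimators for the reference policy with parameter $\beta$.

\begin{theorem}\label{thm:learned}
Let Assumption~\ref{a:smooth} hold. Suppose $\|\hat\beta_t-\beta^*\|=o(\log^{-5}t)$ almost surely, for a fixed interior point $\beta^*$ of $\mathcal K$. Let Assumptions~\ref{a:score} and~\ref{a:forget}(ii) hold at $\beta^*$, and define $\Sigma$ with $\rho(a,x)=1/\pi(a\mid x,\beta^*)$.
\begin{itemize}
\item[(a)] \emph{Learned policy.} We have $\sqrt T\{\hat\theta(\hat\beta_T)-\theta^*(\hat\beta_T)\}\dto\cN(0,\Sigma)$. The estimator $\hat\Sigma$ computed at $\hat\beta_T$ is consistent.
\item[(b)] \emph{Limiting policy.} Let $\beta=(\beta_a)_a$ and $\vartheta=(\theta,\beta)$. For a known continuously differentiable $f$ with $\|f\|+\|\nabla f\|\le\phi_a$, put
\[
g_a^+(x,y;\vartheta)=\big(g_a(x,y;\theta_a),\ \pi(a\mid x,\beta)f(x,y;\beta_a)\big),\qquad G^+(\vartheta)=(\nu_a^\beta g_a^+)_a .
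\]
Suppose $G^+$ vanishes at $\vartheta^*=(\theta^*(\beta^*),\beta^*)$ and has a nonsingular derivative $J_+$ there. Let Assumption~\ref{a:forget}(ii) hold for $g^+$, and define $\Omega_+$ by \eqref{eq:Omega}. Let $\check\vartheta$ minimize the norm of $\hat G^+(\vartheta)=(\hat\nu_a^\beta g_a^+)_a$ within distance $\delta$ of $(\hat\theta(\hat\beta_T),\hat\beta_T)$. Then
\[
\sqrt T(\check\vartheta-\vartheta^*)\dto\cN(0,J_+^{-1}\Omega_+J_+^{-\top}).
\]
At $\check\vartheta$, the formulas of Proposition~\ref{prop:var} are consistent for $\Omega_+$, and difference quotients of $\hat G^+$ with step $\delta$ are consistent for $J_+$.
\end{itemize}
\end{theorem}

In (b), $f$ is the score that the algorithm fits, such as $x(y-x^\top\beta_a)$. The next proposition shows that the convergence hypothesis survives carryover for a gradient-based rule at high temperature. We do not verify it for ridge updates.

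\begin{proposition}\label{prop:sgd}
Let Assumption~\ref{a:smooth} hold, with $\|X_t\|,|Y_t(a)|\le M$ and $\nu_a^\beta[xx^\top]\succeq\sigma^2I$. Let $\mathcal K$ be the product over arms of centered balls of radius $1+M^2/(\pi_{\min}\sigma^2)$. For $\eta_t=t^{-q}$ with $\frac12<q<1$, update
\[
\hat\beta_t=\mathrm{Proj}_{\mathcal K}\Big(\hat\beta_{t-1}+\eta_t\big(\ind{A_t=a}X_t(Y_t-X_t^\top\hat\beta_{t-1,a})\big)_a\Big).
\]
Suppose $L_\pi$ is below a threshold that depends only on $K,M,\lambda,\pi_{\min},\sigma$. Then $m(\beta)=(\nu_a^\beta[\pi(a\mid x,\beta)x(y-x^\top\beta_a)])_a$ has an interior zero $\beta^*$, and $\|\hat\beta_t-\beta^*\|=O(t^{-c_0})$ almost surely for some $c_0>0$.
\end{proposition}

\appendix
\section{Proofs of Main Theorems}

By \eqref{eq:com} and Assumption~\ref{a:overlap}, every window inside $(T_0-k,T]$ satisfies
\begin{equation}\label{eq:Lam}
\E\Lambda_{t,l}=1,\qquad \E(\Lambda_{t,l}-1)^2\le(1+\zeta)^l-1,
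\end{equation}
provided $k\ge1$ or $l=0$. The same holds conditionally on the history before the window.

We use four lemmas, proved in Appendix~\ref{app:lemmas}. The first is a weighted form of Gordin's martingale approximation \cite{Gordin}. It is the reason that overlapping windows do not cost a factor of $k$.

\begin{lemma}\label{lem:mart}
Let Assumptions~\ref{a:score}, \ref{a:forget}(i) and \ref{a:overlap} hold. Let $F$ be either $g_a(\cdot\,;\theta_a^*)$ or a bounded function with $\nu_aF=0$. Put
\[
Z_t=\Lambda_{t,k}W_{a,t}F(X_t,Y_t),\quad
u_{s,l}=\Eb_sF(X_{s+l+1},Y_{s+l+1}(a)),\quad
H_t=\sum_{l=0}^{k-1}\Lambda_{t+1,k-l}\,u_{t,l}.
\]
Then
\begin{equation}\label{eq:D}
D_t=Z_t+H_t-H_{t-1}-u_{t-1,k}
\end{equation}
is a martingale difference sequence. Moreover,
\[
\|u_{s,l}\|\le C\psi(l),\quad\|H_t\|_{L_2}\le C\kappa,\quad\|D_t\|_{L_2}\le C\kappa r_{a,t}^{-1/2},\quad\|\hat\nu_aF\|_{L_2}\le C\epsilon_a .
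\]
\end{lemma}

\begin{lemma}\label{lem:root}
Let Assumption~\ref{a:score} hold, and let random maps $\tilde G_T$ converge to $G_a$ in $C^1(\Theta)$ in probability. Then $\tilde G_T$ has exactly one zero with probability tending to one. If $\tilde G_T(\theta_T)$ and $\tilde G_T(\theta_T')$ are $o_p(1)$, both sequences converge to $\theta_a^*$, and
$\tilde G_T(\theta_T)-\tilde G_T(\theta_T')=(J_a+o_p(1))(\theta_T-\theta_T')$.
\end{lemma}

\begin{lemma}\label{lem:lin}
Under the hypotheses of Theorem~\ref{thm:any}(a), $\hat\nu_a1\pto1$ and $\hat G_a\pto G_a$ in $C^1(\Theta)$. Also
$\hat\theta_a-\theta_a^*=-J_a^{-1}\hat G_a(\theta_a^*)+o_p(\epsilon_a)$.
\end{lemma}

\begin{lemma}\label{lem:lln}
Let Assumption~\ref{a:overlap} hold with $k\ge1$ and $\zeta\to0$. Let $U_t$ be uniformly bounded functions of $\cH_{t-1}$ such that $\Eb_{t-l-1}U_t\to u$ uniformly as $l\to\infty$. If deterministic weights $p_t\ge0$ satisfy $\sum_tp_t=1$ and $\max_tp_t\to0$, then $\sum_tp_tU_t\to u$ in $L_1$.
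\end{lemma}

We also use the martingale central limit theorem \cite[Theorem 3.2 and the remarks after Corollary 3.1]{HH}: if a martingale difference array has $\E\max_tx_t^2\to0$ and $\sum_tx_t^2\pto\sigma^2$ for a constant $\sigma^2$, then $\sum_tx_t\dto\cN(0,\sigma^2)$.

\subsection{Proof of Theorem \ref{thm:main}}

Passing to subsequences, we may assume that either $k\ge1$ throughout or $k=0$ throughout. In the first case $\zeta\to0$. In the second, \eqref{eq:window} forces $\psi\equiv0$. Then $h_{a,t}=0$ and $(X_t,Y_t(a))$ has conditional law $\nu_a$, so the limits taken from Lemma~\ref{lem:lln} below hold trivially.

In both cases $\kappa\to1$, $k/n\to0$ and $\epsilon_a\sim1/b_a$. Lemmas~\ref{lem:root} and~\ref{lem:lin} give the unique zero. Apply Lemma~\ref{lem:mart} to $g_a(\cdot\,;\theta_a^*)$ and sum \eqref{eq:D}. The boundary and bias terms are $O_p(1+n\psi(k))=o_p(S_a)$, so
\begin{equation}\label{eq:exp}
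b_a(\hat\theta_a-\theta_a^*)=-J_a^{-1}\sum_tD_{a,t}/S_a+o_p(1).
\end{equation}

\emph{Step 1: the one-round scores.} Fix $a$ and drop it from the notation. Put
\[
\xi_t=W_tg_t/S,\qquad p_t=1/(r_tS^2),\qquad q_t=r_t/\pi_t(a),\qquad\rho_t=\rho(a,X_t).
\]
Then $\sum_tp_t=1$ and $\sum_tp_t^3\to0$. We have $\sum_t\E_{t-1}\xi_t\xi_t^\top=\sum_tp_t\E_{t-1}[q_tg_tg_t^\top]$. Replacing $q_t$ by $\rho_t$ costs at most $M\sum_tp_t\E|q_t-\rho_t|\to0$ in $L_1$. Inserting $\ind{\rho_t\le L,\,\phi_t\le L'}$ then costs at most
\[
e(L,L')=\sup_{t,T}\big\{M\,\E[\rho_t\ind{\rho_t>L}]+L\,\E[\phi_t^2\ind{\phi_t>L'}]\big\}.
\]
This is arbitrarily small if we choose $L$ and then $L'$ large. By Lemma~\ref{lem:lln}, the truncated sum converges to the truncated $\nu$-integral. The same argument with $\phi^2$ in place of $gg^\top$, and monotone convergence, give $\nu(\rho\phi^2)<\infty$. Hence $\sum_t\E_{t-1}\xi_t\xi_t^\top\pto I_a$.

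For the Lindeberg condition, split according to whether $q_t>2L$, or else $\phi_t>L'$, or neither. In the first case use $q_t\ind{q_t>2L}\le2|q_t-\rho_t|+2\rho_t\ind{\rho_t>L}$. In the last use a fourth moment. For every $\varepsilon>0$ this gives
\[
\sum_t\E\big[\|\xi_t\|^2\ind{\|\xi_t\|>\varepsilon}\big]\le o(1)+2e(L,L')+\frac{(2L)^3L'^4}{\varepsilon^2S^4}\sum_tr_t^{-3},
\]
so the left side tends to zero. The conditionally centered sum of $\xi_t\xi_t^\top\ind{\|\xi_t\|\le\varepsilon}$ has second moment at most $C\varepsilon^2$. Therefore
\begin{equation}\label{eq:xi}
\sum_t\xi_t\xi_t^\top\pto I_a,\qquad\E\max_t\|\xi_t\|^2\to0 .
\end{equation}

\emph{Step 2: removing the window from the increments.} Let $D^0_t=W_tg_t+h_t-h_{t-1}$. By \eqref{eq:Lam} and Assumption~\ref{a:overlap},
\[
\E\|Z_t-W_tg_t\|^2\le C(\kappa^2-1)/r_t,\qquad
\|H_t-h_t\|_{L_2}\le C\sqrt{\kappa^2-1}+\sum_{l\ge k}\psi(l).
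\]
The last sum is at most $\sum_l\min\{\psi(l),\psi(k)\}\to0$. Thus
\begin{equation}\label{eq:close}
S^{-2}\sum_t\E\|D_t-D_t^0\|^2\to0 .
\end{equation}
Since $h_t$ is bounded, \eqref{eq:xi} gives $\E\max_t\|D_t\|^2/S^2\to0$.

\emph{Step 3: the quadratic variation.} Let $\mathbf D_t,\mathbf D_t^0,\mathbf h_t,\boldsymbol\xi_t$ stack $D_{a,t}/S_a$, $D^0_{a,t}/S_a$, $h_{a,t}/S_a$ and $\xi_{a,t}$ over $a\in\cB$. Then $\|\mathbf h_t\|\le C/\sqrt n$. Write $\mathrm{sym}(A)=A+A^\top$. Take outer squares in $\mathbf D_t^0+\mathbf h_{t-1}=\boldsymbol\xi_t+\mathbf h_t$ and sum. The terms $\mathbf h_t\mathbf h_t^\top$ telescope, leaving
\[
\sum_t\mathbf D_t^0\mathbf D_t^{0\top}=\sum_t\boldsymbol\xi_t\boldsymbol\xi_t^\top+\mathrm{sym}\Big(\sum_t\boldsymbol\xi_t\mathbf h_t^\top\Big)-\mathrm{sym}\Big(\sum_t\mathbf D_t^0\mathbf h_{t-1}^\top\Big)+O(1/n).
\]
The first sum on the right tends to $\mathrm{diag}(I_a)$, because $W_{a,t}W_{a',t}=0$ for $a\ne a'$.

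The $(a,a')$ block of the second is $(S_aS_{a'})^{-1}\sum_t\gamma_{aa',t}$ plus a martingale of size $O_p(n^{-1/2})$. The $\gamma_{aa',t}$ are bounded. So this block tends to $\Gamma_{aa'}$ if $a,a'\in\cB_1$, by Lemma~\ref{lem:lln}, and to zero otherwise.

In the third sum, \eqref{eq:close} and Cauchy--Schwarz let us replace $\mathbf D_t^0$ by $\mathbf D_t$. What remains is a martingale of size $O_p(n^{-1/2})$.

Using \eqref{eq:close} once more, $\sum_t\mathbf D_t\mathbf D_t^\top\pto\Omega$. The martingale central limit theorem and the Cram\'er--Wold device give $\sum_t\mathbf D_t\dto\cN(0,\Omega)$. Now use \eqref{eq:exp}. \qed

\subsection{Proof of Proposition \ref{prop:var}}

Lemma~\ref{lem:lin} gives $\hat J_a\pto J_a$. We have $\|\hat z_{a,t}-W_{a,t}g_{a,t}\|\le W_{a,t}\phi_{a,t}\|\hat\theta_a-\theta_a^*\|$ and $S_a^{-2}\sum_tW_{a,t}^2\phi_{a,t}^2=O_p(1)$. So \eqref{eq:xi} gives $\hat I_a\pto I_a$.

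If $k=0$, then $\hat\Gamma_{aa'}=\Gamma_{aa'}=0$. Otherwise let $a,a'\in\cB_1$. By \eqref{eq:com},
\[
\E[W_{a,t}\phi_{a,t}\Lambda_{t+j,j-1}W_{a',t+j}\phi_{a',t+j}]\le M .
\]
Hence replacing $\hat\theta$ by $\theta^*$ changes $\hat\Gamma_{aa'}$ by $O_p(m/\sqrt n)$. Put
\[
V_{t,j}=W_{a,t}g_{a,t}\big(\Lambda_{t+j,j-1}W_{a',t+j}g_{a',t+j}-\Eb_t\,g_{a',t+j}\big)^\top .
\]
This is $\cH_{t+j}$-measurable, has bounded second moment, and satisfies $\E_tV_{t,j}=0$. Terms at distance at least $j$ are thus orthogonal. It follows that $n^{-1}\sum_{t,j}V_{t,j}=O_p(m^{3/2}/\sqrt n)=o_p(1)$.

The rest of $\hat\Gamma_{aa'}$ differs from $n^{-1}\sum_tW_{a,t}g_{a,t}h_{a',t}^\top$ by $O_p(m/n+\sum_{l\ge m}\psi(l))$. This is $o_p(1)$ because $\psi(m)\to0$. Step 3 above showed that the latter average tends to $\Gamma_{aa'}$. \qed

\subsection{Proof of Theorem \ref{thm:any}}

Part (a) follows from Lemmas~\ref{lem:mart} and~\ref{lem:lin}. For (b), drop $a$ and put $x_i=c^\top J^{-1}\sum_{t\in B_i}D_t/v$. These are martingale differences with $\sum_i\E x_i^2\le C$.

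For $l\le k$ we have $\Lambda_{t,l}\le\kappa^2$, so $\E\Lambda_{t,l}^4\le\kappa^6$ and $\E\|D_t\|^4\le C\kappa^6r_t^{-3}$. Hence
\[
\sum_i\E x_i^4\le C\ell^3\kappa^2S^{-4}\sum_tr_t^{-3}\to0,
\]
and $\sum_i\E|x_i|^3\to0$ by Cauchy--Schwarz. The condition on $\ell$ also gives $\ell^3\epsilon_a^2\to0$ and $\ell=o(n)$. We claim that
\begin{equation}\label{eq:batch}
n\,c^\top(\hat\theta-\theta^*)/v=-\sum_ix_i+o_p(1),\qquad\hat Q/v^2=\sum_ix_i^2+o_p(1).
\end{equation}
The first statement follows from Lemma~\ref{lem:lin} and \eqref{eq:D}. For the second, consider the vector of batch sums. Replacing $\hat\theta$ by $\theta^*$ changes it by squared norm at most
\[
\ell\,\|\hat\theta-\theta^*\|^2\sum_t\Lambda_{t,k}^2W_t^2\phi_t^2=O_p(\ell\epsilon_a^2v^2).
\]
Replacing $Z_t$ by $D_t$ changes it by expected squared norm at most $C(n/\ell)(\kappa^2+\ell^2\psi(k)^2)=o(v^2)$. Since $\hat J\pto J$, this proves \eqref{eq:batch}, and with it the bound on the length.

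For coverage we use a standard exponential supermartingale argument (see \cite{Howard}). For all real $x$,
\[
e^{x-x^2/2-|x|^3}\le1+x+|x|^3 .
\]
For $x\ge-\frac12$ this follows from $\log(1+x)\ge x-x^2/2-|x|^3$. For $x<-\frac12$ the left side is below $\frac12$ and the right side is above $\frac12$.

Let $z=\sqrt{2\log(2/\alpha_0)}$, and let $R$ be the sum of the $|x_i|^3$ and their conditional means. Then $R=o_p(1)$, and $\exp(\pm z\sum_ix_i-\frac{z^2}2\sum_ix_i^2-z^3R)$ has mean at most one. By Markov's inequality, for each $\varepsilon>0$,
\[
\mathbb P\Big(\Big|\sum_ix_i\Big|>\frac z2\Big(1+\sum_ix_i^2\Big)-\varepsilon\Big)\le\alpha_0e^{2z\varepsilon}+o(1).
\]
Combine this with \eqref{eq:batch} and let $\varepsilon\to0$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Let $P_0$ be the law of the data when $\mu_t\equiv0$. For $F:\{1,2\}^k\to[0,1]$, let $P_1$ be the law when $\mu_t=\eta F_t$. Here $F_t=F(A_{t-k},\dots,A_{t-1})$, with $A_s=2$ for $s\le0$.

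After $l\ge k$ rounds of $\bar\pi$, the mean outcome is exactly $\theta^*=\eta\Eb F$, where $\Eb F$ is the mean of $F$ under $\bar\pi$. After fewer rounds it is within $\eta$ of $\theta^*$. Also, $\gamma_{11,t}$ is a fixed function of the last $k$ actions. So this environment lies in $\mathcal E$ if $\eta\le\min\{\frac12,\psi(k-1)\}$, where $\psi(-1)=\infty$.

\emph{Part (a).} As in \cite{HW}, we hide the signal behind a long run of one action. Write $v_j=(1+\zeta)^{j/2}/b$, and let $k$ be the first index with $\psi(k)\le v_k$. Then $\min\{\psi(k-1),v_k\}\ge\epsilon^*$. Take $\eta=\frac12\min\{1,\epsilon^*\}$, and let $F$ indicate that all $k$ actions equal 1. The two targets differ by $\eta$. Since $p_T=1/(1+\zeta)$,
\[
\mathrm{KL}(P_1\|P_0)\le\sum_{t=1}^T\E[\ind{A_t=1}\mu_t^2]\le Tp_T^{k+1}\eta^2=\eta^2/v_k^2\le\tfrac14 .
\]
Pinsker's inequality bounds the total variation distance by $\frac12$. So under one of the two laws, the error is at least $\eta/2$ with probability at least $\frac14$.

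\emph{Part (b), (2) implies (1).} Summability and monotonicity give $l\psi(l)\to0$. We may therefore assume $k\le\lceil\sqrt T\rceil$ and take $T_0=k$. The zero of $\hat G_1$ satisfies $\hat\theta-\theta^*=\hat G_1(\theta^*)/\hat\nu_11$. The denominator tends to one, and its law does not depend on the environment.

The bounds in Lemma~\ref{lem:mart} and \eqref{eq:close} are uniform over $\mathcal E_T$. In this class, $|\theta^*|\le T^{-1/4}$ and $|h_t|\le\sum_l\min\{\psi(l),2T^{-1/4}\}\to0$. So $D_t^0=W_tY_t+o(1)$ uniformly. Hence $n^{-1}\sum_tD_t^2\pto1/p$ and $\E\max_tD_t^2/n\to0$. The martingale central limit theorem gives (1).

\emph{Part (b), (1) implies (2).} Suppose (2) fails. Then there are $c_0\in(0,\frac12)$ and a subsequence along which $\max\{j\zeta,\sqrt T\psi(j)\}>c_0$ for all $j\ge0$. Take $k=\lfloor c_0/\zeta\rfloor$ and $\eta=c_0/\sqrt T$. Then $k\zeta\to c_0$ and $\psi(k)>\eta$. In particular $k=O(\sqrt T)$, and the alternative above lies in $\mathcal E_T$.

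Let $\Lambda$ be the product of $k$ consecutive weights. Under the behavior policy, $\E\Lambda^2=(1+\zeta)^k\to e^{c_0}$. For large $T$ we have $w_t\le2$, so $\E w_t^4\le1+11\zeta$ and $\E\Lambda^4$ is bounded. Choose $L$ with $\E(\Lambda\wedge L)^2\ge e^{c_0/2}$ eventually, and set $F=(\Lambda\wedge L)/L$. Along a further subsequence, $\E F^2\to s_2>0$ and $\Eb F=\E[\Lambda F]\to s_1$. Since $\Lambda\ge LF$,
\begin{equation}\label{eq:gap}
s_1^2\ge L^2s_2^2\ge e^{c_0/2}s_2 .
\end{equation}

The log-likelihood ratio is $\sum_{t=1}^T\ind{A_t=1}\log(1+\eta F_tY_t)$. By $k$-dependence, $T^{-1}\sum_{t=1}^T\ind{A_t=1}F_t^2\pto ps_2$. Under $P_0$, the outcomes of arm 1 are fair signs given the actions. Expanding the logarithm shows that the log-likelihood ratio converges to $\cN(-\tau^2/2,\tau^2)$, where $\tau^2=c_0^2ps_2$. With $\Phi$ the standard normal distribution function,
\[
\mathrm{TV}(P_0,P_1)=\int(1-dP_1/dP_0)_+\,dP_0\to2\Phi(\tau/2)-1 .
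\]
If (1) held, $\sqrt T\tilde\theta$ would converge to $\cN(0,1/p)$ under $P_0$ and to $\cN(c_0s_1,1/p)$ under $P_1$. The event $\{\sqrt T\tilde\theta>c_0s_1/2\}$ would then show that the limit above is at least $2\Phi(c_0s_1\sqrt p/2)-1$. This gives $s_1^2\le s_2$, contradicting \eqref{eq:gap}. \qed

\subsection{Proof of Proposition \ref{prop:mab}}

By L\'evy's extension of the Borel--Cantelli lemma, $\liminf_tN_{a,t}/t^{1-\alpha}>0$ almost surely. The sum $\sum_{s\le t}\ind{A_s=a}(Y_s-\E_{s-1}Y_s(a))$ is a martingale for the filtration $\sigma(\cH_t,A_{t+1})$. Its predictable variation is at most $MN_{a,t}$, so it is $o(N_{a,t})$ almost surely.

The sample mean of $a^*$ therefore eventually leads by at least $\Delta/2$. The UCB bonuses vanish. The Thompson probabilities of the other arms are exponentially small in $t^{1-\alpha}$, so they fall below the floor. Under all three rules, almost surely, $\pi_t(a)=\pi_{\min,t}$ for all $a\ne a^*$ and all large $t$. In particular, $a^*$ is eventually the most frequently pulled arm.

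Modify the policy so that it uses these probabilities in every round after $T_0-k$. This changes the law of the data by $o(1)$ in total variation. The modified policy satisfies Assumption~\ref{a:overlap} with $\zeta=O(T_0^{-\alpha})$, so $k\zeta\to0$. For $a\ne a^*$ we have $S_a^2\asymp T^{1+\alpha}$ and $\sum_tr_{a,t}^{-3}\asymp T^{1+3\alpha}$, so Assumption~\ref{a:stable} holds. Apply Theorem~\ref{thm:main} and Proposition~\ref{prop:var}. \qed

\subsection{Proof of Theorem \ref{thm:learned}}

\emph{Step 1: steady states.} Let $|F|\le\phi_a$. By Cauchy--Schwarz, the mean of $F$ after $l$ rounds of policy $\beta$ is within $C\lambda^{l/2}$ of $\nu_a^\beta F$, from any history. In particular, Assumption~\ref{a:forget}(i) holds at $\beta^*$.

Now change the policy from $\beta$ to $\beta'$ one round at a time, starting with the first of the $l$ rounds. Changing round $j$ moves the mean by at most $CL_\pi\|\beta-\beta'\|\lambda^{(l-j)/2}$. Summing over $j$ and letting $l\to\infty$ gives
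\begin{equation}\label{eq:lip}
|\nu_a^\beta F-\nu_a^{\beta'}F|\le CL_\pi\|\beta-\beta'\| .
\end{equation}
By Lemma~\ref{lem:root}, $\theta^*(\beta)$ is well defined near $\beta^*$, and $\|\theta^*(\beta)-\theta^*(\beta^*)\|\le C\|\beta-\beta^*\|$.

\emph{Step 2: localization.} After round $T_0-k$, let the agent use $\beta^*$ whenever $\|\hat\beta_{t-1}-\beta^*\|>\delta$. This changes the law of the data by $o(1)$ in total variation. For the reference policy $\beta^*$ we now have $\zeta\le C\delta^2$, so Theorem~\ref{thm:main} applies.

Let $\mathcal U$ be the ball of radius $3\delta$ around $\vartheta^*=(\theta^*(\beta^*),\beta^*)$. On $\mathcal U$, each weight is within $C\delta$ of one. Since $k\delta\to0$, we have $\Lambda^\beta_{t,k}\le2$ and $|\Lambda^\beta_{t,k}-\Lambda^{\beta'}_{t,k}|\le Ck\|\beta-\beta'\|$.

\emph{Step 3: a uniform expansion.} Let $G(\vartheta)$ and $\hat G(\vartheta)$ be the stacked population and empirical equations for either $g$ or $g^+$. We claim that
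\begin{equation}\label{eq:unif}
\sup_{\vartheta\in\mathcal U}\|\hat G(\vartheta)-G(\vartheta)-\hat G(\vartheta^*)\|=o_p(T^{-1/2}).
\end{equation}
Fix one coordinate, belonging to arm $a$. Its $t$-th summand is $Ck\phi_{a,t}$-Lipschitz on $\mathcal U$, and $G$ is Lipschitz by \eqref{eq:lip}. So it suffices to treat a grid of mesh $1/T$, which has polynomial size.

Let $\Delta_t$ be the summand at $\vartheta$ minus the summand at $\vartheta^*$, and write $\E'=\E_{t-k-1}$. Then $|\Delta_t|\le Ck\delta\phi_{a,t}$. By \eqref{eq:com}, $\E'\Delta_t$ equals that coordinate of $G(\vartheta)$ up to $O(\lambda^{k/2})=o(T^{-1/2})$.

We use the inequality $e^{x-x^2/2}\le1+x+x^2/2$ (compare \cite{Delyon}). Along each residue class of $t$ modulo $k+1$, it shows that
\[
\exp\sum\big\{\pm y(\Delta_t-\E'\Delta_t)-y^2(\Delta_t^2+\E'\Delta_t^2)/2\big\}
\]
has mean at most one. Take a union bound over the grid, the classes and the signs, and then add the classes. With probability tending to one, at every grid point,
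\[
\Big|\sum_t(\Delta_t-\E'\Delta_t)\Big|\le\frac{Ck\log T}y+Cyk^2\delta^2\sum_t(\phi_{a,t}^2+M).
\]
For $y=1/(\delta\sqrt T)$ the right side is $O_p(\sqrt T\delta\log^4T)=o_p(\sqrt T)$. This proves \eqref{eq:unif}.

\emph{Step 4: part (a).} Replacing $\beta^*$ by $\hat\beta_T$ changes $\hat G_a$ by $O_p(k\delta)$ in $C^1(\Theta)$, so Lemma~\ref{lem:root} still applies. By \eqref{eq:unif},
\[
\hat G(\theta^*(\hat\beta_T),\hat\beta_T)=\hat G(\vartheta^*)+o_p(T^{-1/2}).
\]
The lemma gives $\hat\theta(\hat\beta_T)-\theta^*(\hat\beta_T)=-J^{-1}\hat G(\vartheta^*)+o_p(T^{-1/2})$. The limit law follows from the proof of Theorem~\ref{thm:main}. Moving within $\mathcal U$ changes each $\hat I_a$ and $\hat\Gamma_{aa'}$ by $O_p(k^2\delta)=o_p(1)$, so $\hat\Sigma$ is consistent.

\emph{Step 5: part (b).} This step follows the classical argument of \cite{PP}. Steps 1--3 in the proof of Theorem~\ref{thm:main} apply to $g^+$ and give $\sqrt T\hat G^+(\vartheta^*)\dto\cN(0,\Omega_+)$.

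The center of the search ball is $o_p(\delta)$ from $\vartheta^*$. So with probability tending to one, the ball lies in $\mathcal U$ and contains $\vartheta^*-J_+^{-1}\hat G^+(\vartheta^*)$. At that point the objective is $o_p(T^{-1/2})$, by \eqref{eq:unif} and differentiability. The same is then true at $\check\vartheta$, and \eqref{eq:unif} gives $G^+(\check\vartheta)=-\hat G^+(\vartheta^*)+o_p(T^{-1/2})$. Since $J_+$ is nonsingular,
\[
\check\vartheta-\vartheta^*=-J_+^{-1}\hat G^+(\vartheta^*)+o_p(T^{-1/2}).
\]
By \eqref{eq:unif}, the difference quotients equal $J_+$ up to $o_p(1)+O_p(T^{-1/2}/\delta)$. The estimate of $\Omega_+$ is handled as in Step 4. \qed

\subsection{Proof of Proposition \ref{prop:sgd}}

We extend the fixed-point argument of \cite{GX} using \eqref{eq:lip}, which holds for bounded $F$ under Assumption~\ref{a:smooth} alone. For each $\beta$, solve the least-squares equations under the measures $\pi(a\mid x,\beta)\,d\nu_a^\beta$. Their Gram matrices are at least $\pi_{\min}\sigma^2I$. This defines a continuous map from $\mathcal K$ into its interior, and Brouwer's theorem gives $\beta^*$. By \eqref{eq:lip},
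\[
\langle\beta-\beta^*,m(\beta)\rangle\le-(\pi_{\min}\sigma^2-CL_\pi)\|\beta-\beta^*\|^2=:-\mu\|\beta-\beta^*\|^2,
\]
and $\mu>0$ for small $L_\pi$.

Next we freeze the policy over a short stretch, as in \cite{ZXL}. Put $e_t=\|\hat\beta_t-\beta^*\|^2$ and $l=\lceil\log^2t\rceil$. In rounds $t-l,\dots,t$ the iterate moves by $O(l\eta_t)$. Given $\cH_{t-l-1}$, the law of these rounds is therefore within $O(l^2\eta_t)$, in total variation, of their law under the frozen parameter $\hat\beta_{t-l-1}$. So the update direction in round $t$ has conditional mean $m(\hat\beta_{t-l-1})+O(l^2\eta_t+\lambda^l)$. Expanding the square gives, for large $t$,
\[
\E e_t\le(1-2\mu\eta_t)\E e_{t-1}+C\eta_t^2\log^4t .
\]
Since $q<1$, induction yields $\E e_t=O(\eta_t\log^4t)$.

Choose $0<c_0<(2q-1)/4$. Then $\sum_{s\ge1}\eta_ss^{4c_0}e_s<\infty$ almost surely. Suppose $\sqrt{e_t}>t^{-c_0}$ at a large $t$. Each step has length at most $C\eta_s$, so $\sqrt{e_s}>t^{-c_0}/2$ over subsequent rounds whose step sizes total at least $t^{-c_0}/C$. These rounds add at least $t^{c_0}/C$ to the series. This can happen only finitely often. \qed

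\section{Proofs of Auxiliary Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:mart}}

By \eqref{eq:com}, $\E_{t-1}Z_t=\Lambda_{t,k}u_{t-1,0}$ and $\E_{t-1}[w_tu_{t,l}]=u_{t-1,l+1}$. Since $\Lambda_{t+1,k-l}=w_t\Lambda_{t,k-l-1}$,
\[
\E_{t-1}[Z_t+H_t]=\sum_{l=0}^k\Lambda_{t,k-l}\,u_{t-1,l}=H_{t-1}+u_{t-1,k}.
\]
So $\E_{t-1}D_t=0$. Assumption~\ref{a:forget}(i) gives the bound on $u_{s,l}$. Minkowski's inequality, \eqref{eq:Lam} and the summability of $\psi$ give the bound on $H_t$. Next,
\[
\E\|Z_t\|^2\le C\,\E\big[\Lambda_{t,k}^2\,\E_{t-1}\pi_t(a)^{-1}\big]\le C\kappa^2/r_{a,t},
\]
which bounds $D_t$. Summing \eqref{eq:D} gives $\|\sum_tZ_t\|_{L_2}\le C\{\kappa S_a+\kappa+n\psi(k)\}\le Cn\epsilon_a$. \qed

\subsection{Proof of Lemma \ref{lem:root}}

By dominated convergence, $G_a\in C^1(\Theta)$. It has a single zero on a compact set, so uniform convergence forces approximate zeros of $\tilde G_T$ toward $\theta_a^*$. The expansion follows by integrating $\nabla\tilde G_T$ along the segment from $\theta_T'$ to $\theta_T$.

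With probability tending to one, every minimizer of $\|\tilde G_T\|^2$ lies in a small interior ball on which $\|\nabla\tilde G_T-J_a\|<1/\|J_a^{-1}\|$. On this ball $\tilde G_T$ is injective and $\nabla\tilde G_T$ is nonsingular. The first-order condition $(\nabla\tilde G_T)^\top\tilde G_T=0$ shows that a minimizer is a zero, and injectivity makes it unique. \qed

\subsection{Proof of Lemma \ref{lem:lin}}

Write
\[
\hat\nu_a1-1=\frac1n\sum_t\Lambda_{t,k}(W_{a,t}-1)+\frac1n\sum_t(\Lambda_{t,k}-1).
\]
The first term is a martingale average with $L_2$ norm at most $C\kappa/b_a$. In the second, terms at distance at least $k$ are orthogonal, so its second moment is at most $2k\kappa^2/n$. Hence $\hat\nu_a1\pto1$.

With Lemma~\ref{lem:mart}, this gives $\hat\nu_aF\pto\nu_aF$ for bounded $F$. The same holds whenever $|F|\le\phi_a$, because $\E\hat\nu_a(\phi_a\ind{\phi_a>L})\le M/L$. The entries of $g_a$ and $\nabla g_a$ are continuous on the compact set $\Theta$ and bounded by $\phi_a$. They therefore admit finite $L_1(\nu_a)$ bracketings of any size \cite[Example 19.8]{vdV}. Since $\hat\nu_a$ is a positive measure, convergence in $C^1(\Theta)$ follows.

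By Lemma~\ref{lem:root}, $\hat G_a$ has a zero with probability tending to one, so $\hat G_a(\hat\theta_a)=o_p(1/b_a)$. By Lemma~\ref{lem:mart}, $\hat G_a(\theta_a^*)=O_p(\epsilon_a)$. Apply Lemma~\ref{lem:root} to these two points. \qed

\subsection{Proof of Lemma \ref{lem:lln}}

This is a mixingale argument in the style of \cite{Andrews}. Fix $l\ge1$ and discard the first $l$ terms, whose total weight vanishes. For the rest, write
\[
U_t-u=(1-\Lambda_{t,l})U_t+\big(\Lambda_{t,l}U_t-\Eb_{t-l-1}U_t\big)+\big(\Eb_{t-l-1}U_t-u\big).
\]
The first term tends to zero in $L_2$, uniformly in $t$, by \eqref{eq:Lam}. The second is $\cH_{t-1}$-measurable and has bounded variance. By \eqref{eq:com}, it has mean zero given $\cH_{t-l-1}$. Its weighted sum therefore has second moment at most $Cl\max_tp_t\to0$. The third is uniformly small for large $l$. Let $T\to\infty$ and then $l\to\infty$. \qed

\end{document}
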